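\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
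\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\An}{\overline{\mathbf{A}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kn}{\overline{\mathbf{K}}_N}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}_{d}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bias}{\boldsymbol{m}}
\newcommand{\Bias}{\boldsymbol{B}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\stconv}{\xrightarrow{\ \mathcal{D}\text{-st}\ }}
\newcommand{\pconv}{\xrightarrow{\ P\ }}

\title{A Short Proof of the High-frequency Central Limit Theorem for the
L\'evy-driven Graph Ornstein-Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the jump-filtered maximum likelihood estimator of the Graph
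Ornstein-Uhlenbeck process sampled on a non-uniform grid, and give a short proof
of the stable central limit theorems of Courgeau and Veraart. A single argument
covers finite and infinite jump activity. Given the path of the jumps, an
increment of the process and the matching increment of the noise are nearby
Gaussian variables, so the filter has almost the same mean on both. Only second
moments are needed, with no Blumenthal-Getoor condition and no bound on the number
of observations. We also show by example that two conventions on the jump part,
which the original proofs use, cannot be omitted from the statements.
\end{abstract}

\section{Introduction}

L\'evy-driven Ornstein-Uhlenbeck (OU) processes describe mean-reverting systems
exposed to both diffusive noise and sudden shocks \cite{Masuda}. In the Graph
Ornstein-Uhlenbeck (GrOU) process \cite{CV0}, the components sit on the nodes of a
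network whose edges shape the drift matrix. The likelihood involves the continuous
part of the process, which discrete data do not reveal. The usual remedy is to
discard the increments that exceed a threshold \cite{Mancini, Mai}.

This article concerns the main result of Courgeau and Veraart (Theorems 3.3 \& 3.8,
\cite{CV}): the resulting estimator converges stably to the Gaussian limit of the
continuous-time estimator, under both finite and infinite jump activity. Their
proof extends the univariate one of Mai \cite{Mai}. With finite activity, it shows
that the filter detects exactly the intervals containing a jump. With infinite
activity, it builds on that case through nine further lemmas (Appendix D.3,
\cite{CV}), which replace one indicator function by another for each term of the
L\'evy-It\^o decomposition. It also imports a moment bound proved by Fourier
analysis (Proposition 4.8, \cite{Mai}).

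Lucchese, Pakkanen and Veraart \cite{LPV} report inconsistencies in the proofs of
\cite{Mai} and modify them, under slightly different assumptions, in the wider
class of continuous-time autoregressions; see also \cite{ChenV}. For scalar
nonlinear equations, Gloter, Loukianova and Mai \cite{GLM} treat jumps of finite
variation. Amorino and Gloter \cite{AG} allow infinite variation by using a smooth
filter and centring the filtered increments at their conditional means. These two
works permit slower sampling, but they require moments of all orders and do not
contain the theorems of \cite{CV}.

We also centre at the conditional mean, as in \cite{AG}, but we do not expand it.
Because the OU equation is linear, its increments are Gaussian once the jump path
is fixed. A standard total variation bound between two Gaussian laws (cf.\ Theorem
1.3, \cite{DMR}) then removes the drift from inside the filter, using only that the
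filter is bounded. What remains is the expectation of an odd function of one jump
increment. Total variation bounds have been used on conditional expectations
elsewhere, e.g.\ to estimate jump parameters \cite{BC}; the point here is that this
elementary one replaces both chains of lemmas. Beyond textbook stochastic calculus,
we quote only the ergodicity of the process and the martingale central limit
theorem, on which \cite{CV} relies too.

The argument dispenses with four hypotheses of \cite{CV}: fourth moments, the
Blumenthal-Getoor bound, $T_N\Delta_N^{1/2}\to0$ and $N\Delta_N=O(T_N)$. We read the
other hypotheses as the proofs of \cite{CV} do: with finite activity the jump part
is compound Poisson without drift, and with infinite activity the large jumps of a
component exceed one in that component. Neither convention follows from the
Euclidean truncation function used to state those hypotheses, and without them the
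statements are false. We give counterexamples and, for infinite activity with the
Euclidean truncation, a necessary and sufficient condition.

Section \ref{sec:model} sets out the model and the estimators. Section
\ref{sec:theory} states two lemmas and the central limit theorem, and derives the
finite and infinite activity cases. The proofs are in Appendices \ref{app:filter}
\& \ref{app:clt}. Appendix \ref{app:conventions}, on which they do not depend, deals
with the two conventions.

\section{The Graph Ornstein-Uhlenbeck process and its estimators}
\label{sec:model}

\subsection{Notations}
All variables live on a probability space $(\Omega,\cF,\PP)$. The arrows $\pconv$
and $\stconv$ stand for convergence in probability and $\cF$-stable convergence in
distribution. We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the
Kronecker product, $\vect$ for column stacking and $X^{(j)}$ for the $j$-th
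component of a vector. Constants $C$ may change between occurrences and never
depend on the indices $k$ and $N$.

\subsection{The L\'evy-driven Ornstein-Uhlenbeck process}
Let $\LL=\WW+\JJ$ be a L\'evy process in $\R^d$. Here $\WW$ is a centred Brownian
motion with covariance matrix $\Si$, and $\JJ$ is an independent L\'evy process with
L\'evy measure $\nu$ and no Gaussian part. Let $\YY_0$ be independent of $\LL$ and
\begin{equation}\label{eq:sde}
d\YY_t=-\Q\YY_{t-}\,dt+d\LL_t,\qquad\text{so that}\qquad
\YY_t=e^{-(t-s)\Q}\YY_s+\int_s^te^{-(t-u)\Q}\,d\LL_u .
\end{equation}

\begin{assumption}\label{as:model}
The eigenvalues of $\Q$ have positive real parts, $\Si$ is positive definite, and
$\YY$ is strictly stationary with $\E\|\YY_0\|^2<\infty$.
\end{assumption}

The matrix $\Ga:=\E(\YY_0\YY_0^\top)$ is then positive definite, since $\YY_1$ has an
independent non-degenerate Gaussian summand. Also,
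$\LL_t=\YY_t-\YY_0+\Q\int_0^t\YY_s\,ds$ is square integrable, whence
\begin{equation}\label{eq:incr}
\E\|\JJ_t-\JJ_s\|^2+\E\|\YY_t-\YY_s\|^2\le C(t-s),\qquad 0\le t-s\le1 .
\end{equation}
We use the following two published results.
\begin{itemize}
\item[(E)] Under Assumption \ref{as:model}, $\YY$ is ergodic (Theorem 4.3,
\cite{Masuda}). In particular, $\K_t:=\int_0^t\YY_s\YY_s^\top ds$ satisfies
$t^{-1}\K_t\to\Ga$ almost surely as $t\to\infty$.
\item[(M)] If $\MM$ is a continuous vector martingale with $\MM_0=0$ and
$t^{-1}[\MM]_t\pconv\mathbf V$ for a constant matrix $\mathbf V$, then
$t^{-1/2}\MM_t\stconv\cN(0,\mathbf V)$ as $t\to\infty$ (Theorem 2.2, \cite{CP}).
\end{itemize}

\subsection{Discretised estimators}
The process is observed at deterministic times $0=t_0<\dots<t_N=T_N$, which depend
on $N$. Put $h_k:=t_{k+1}-t_k$, $\Delta_N:=\max_kh_k$, $\YY_k:=\YY_{t_k}$ and, for
any process $X$, $\Delta_kX:=X_{t_{k+1}}-X_{t_k}$. Sums over $k$ run from $0$ to
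$N-1$.

\begin{definition}
For thresholds $v_N^{(j)}>0$, let $f^{(j)}(u):=u\,\ind\{|u|\le v_N^{(j)}\}$, and let
$\boldsymbol f$ apply $f^{(j)}$ to the $j$-th component of a vector. The
jump-filtered estimator of $\bpsi:=\vect(\Q)$ is
\[
\widetilde\bpsi_N:=-(\Kn^{-1}\otimes\Id)\sum_k\YY_k\otimes\boldsymbol f(\Delta_k\YY),
\qquad \Kn:=\sum_kh_k\YY_k\YY_k^\top .
\]
\end{definition}

The identification $\bpsi=\vect(\Q)$ and the ordering of the coordinates are those
of Appendix B, \cite{CV}. The estimator may be given any value when $\Kn$ is
singular, an event whose probability will be seen to vanish.

The graph only restricts the form of $\Q$, so the $\bpsi$-GrOU process needs no
separate treatment. For the $\bth$-GrOU process, $\Q=\theta_2\Id+\theta_1\An$, where
$\An$ is the row-normalised version of an adjacency matrix $\A$ with zero diagonal.
We take $\A\ne0$, as otherwise $\theta_1$ does not enter the model. The estimator of
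$\bth=(\theta_1,\theta_2)^\top$ in Definition 2.6, \cite{CV}, is
\[
\widetilde\bth_N:=\Hm\widetilde\bpsi_N,\qquad
\Hm:=\begin{pmatrix}\vect(\A)^\top/\sum_{i,j}\An_{ij}\\ \vect(\Id)^\top/d\end{pmatrix},
\qquad\text{and we have }\Hm\bpsi=\bth .
\]

\section{Asymptotic theory with high-frequency observations}
\label{sec:theory}

\subsection{High-frequency framework}

\begin{assumption}\label{as:grid}
We have $T_N\to\infty$ and, for each $j$, $v_N^{(j)}=\Delta_N^{\beta^{(j)}}$ with
$\beta^{(j)}\in(0,1/2)$ and $T_N\Delta_N^{1-2\beta^{(j)}}\to0$.
\end{assumption}

Assumptions \ref{as:model} \& \ref{as:grid} hold in the setting of \cite{CV}, by
Assumptions 1 \& 5--7 there.

\subsection{Asymptotic convergence of the jump-filtered estimator}
The effect of the filter is captured by deterministic vectors $\bias_k\in\R^d$.
With $v=v_N^{(j)}$, define
\begin{equation}\label{eq:phi}
m_k^{(j)}:=\E\,\varphi_k^{(j)}(\Delta_kJ^{(j)}),\qquad
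\varphi_k^{(j)}(u):=
\begin{cases}
u,&|u|\le v/2,\\
\E f^{(j)}(u+\Delta_kW^{(j)}),&v/2<|u|\le3v/2,\\
0,&|u|>3v/2 .
\end{cases}
\end{equation}
The function $\varphi_k^{(j)}$ is odd and bounded by $v$. The key lemma asks nothing
of the jumps beyond square integrability.

\begin{lemma}[Expansion of the filtered increments]\label{lem:filter}
Under Assumptions \ref{as:model} \& \ref{as:grid},
\[
T_N^{-1/2}\sum_k\YY_k\otimes
\big(\boldsymbol f(\Delta_k\YY)+h_k\Q\YY_k-\Delta_k\WW-\bias_k\big)\pconv0,
\qquad\text{as }N\to\infty .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:filter}.
\end{proof}

Conditions on the jumps serve only to make $\bias_k$ small.

\begin{assumption}\label{as:jumps}
Each $J^{(j)}$ is the sum of two independent, possibly null, L\'evy processes
$J^{1,(j)}$ and $J^{2,(j)}$. The first is compound Poisson, with L\'evy measure
$\pi^{(j)}$. For some $\epsilon_0>0$, all large $N$ and all $k$, the second satisfies
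\begin{equation}\label{eq:centred}
\E\big(\Delta_kJ^{2,(j)}\,\ind\{|\Delta_kJ^{2,(j)}|<\epsilon\}\big)=0,
\qquad 0<\epsilon\le\epsilon_0 .
\end{equation}
\end{assumption}

\begin{lemma}[Bias of the filter]\label{lem:bias}
Under Assumptions \ref{as:model}--\ref{as:jumps}, for large $N$ and with
$v=v_N^{(j)}$,
\[
|m_k^{(j)}|\le h_k\big(v\,\pi^{(j)}((-2v,2v))+C\Delta_N/v\big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:bias}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:model}--\ref{as:jumps} hold and that, for each $j$,
\begin{equation}\label{eq:mass}
T_N^{1/2}\,v_N^{(j)}\,\pi^{(j)}\big((-2v_N^{(j)},2v_N^{(j)})\big)\to0 .
\end{equation}
Then
\begin{equation}\label{eq:clt}
T_N^{1/2}(\widetilde\bpsi_N-\bpsi)\stconv\cN(0,\ \Ga^{-1}\otimes\Si),
\qquad\text{as }N\to\infty .
\end{equation}
For a $\bth$-GrOU process, it follows that
$T_N^{1/2}(\widetilde\bth_N-\bth)\stconv\cN(0,\ \Hm(\Ga^{-1}\otimes\Si)\Hm^\top)$.
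\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

A condition similar to \eqref{eq:mass} appears for finite activity in Theorem 3,
\cite{GLM}.

\subsubsection{Finite jump activity case}
In this case \cite{CV} takes $\JJ$ to be a compound Poisson process (Section 3.2.2
and Remark 3.5 there). The next result contains Theorems 3.3 \& 3.4, \cite{CV}.

\begin{corollary}\label{cor:finite}
Let Assumptions \ref{as:model} \& \ref{as:grid} hold. If $\JJ$ is compound Poisson
and its marginal jump distribution functions satisfy
$F^{(j)}(2v_N^{(j)})-F^{(j)}(-2v_N^{(j)})=o(T_N^{-1})$, then the conclusions of
Theorem \ref{thm:main} hold.
\end{corollary}
\begin{proof}
Take $J^{2,(j)}=0$. The left-hand side of \eqref{eq:mass} is $o(T_N^{-1/2})$.
\end{proof}

It would not suffice to assume zero drift relative to the truncation
$\ind\{\|\boldsymbol z\|\le1\}$, as in the wording of Assumption 6(ii), \cite{CV};
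see Example \ref{ex:finite}.

\subsubsection{Infinite jump activity case}
In this case \cite{CV} writes $\JJ=\JJ^1+\JJ^2$, the sum of the large jumps plus the
compensated sum of the small ones, and \eqref{eq:centred} is Assumption 9(iii)
there. The proofs in Appendices F.5 \& F.8, \cite{CV}, take the jumps of $J^{1,(j)}$
to lie outside $[-1,1]$. With that convention, the next result contains Theorems 3.8
\& 3.9, \cite{CV}.

\begin{corollary}\label{cor:infinite}
Let Assumptions \ref{as:model} \& \ref{as:grid} hold. Suppose that each $J^{(j)}$
equals $J^{1,(j)}+J^{2,(j)}$, where $J^{1,(j)}$ is the sum of its jumps outside
$[-1,1]$ and $J^{2,(j)}$ satisfies \eqref{eq:centred}. Then the conclusions of
Theorem \ref{thm:main} hold.
\end{corollary}
\begin{proof}
Assumption \ref{as:jumps} holds by the L\'evy-It\^o decomposition, and the left-hand
side of \eqref{eq:mass} is zero once $2v_N^{(j)}\le1$.
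\end{proof}

If a jump $\boldsymbol z$ is instead called large when $\|\boldsymbol z\|>1$, as in
Appendix A, \cite{CV}, then Assumption \ref{as:jumps} still holds, but for $d\ge2$ a
large jump may have a tiny component. Under the hypothesis
$T_N\Delta_N^{1/2}\to0$ of \cite{CV}, condition \eqref{eq:mass} remains automatic when
$\beta^{(j)}\ge1/4$. For smaller exponents \eqref{eq:clt} can fail (Example
\ref{ex:infinite}). The following criterion decides every case.

\begin{proposition}\label{prop:iff}
Under Assumptions \ref{as:model}--\ref{as:jumps}, the convergence \eqref{eq:clt}
holds if and only if $\bmu:=\E\YY_0=0$ or $\Bias_N:=T_N^{-1/2}\sum_k\bias_k\to0$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:iff}.
\end{proof}

\section{Conclusion}
At the scale of the central limit theorem, a filtered increment of the GrOU process
acts as an Euler drift term plus a Brownian increment plus a deterministic bias,
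whatever the jump activity. The hypotheses that separate the two regimes of
\cite{CV} are two ways of making this bias negligible. Since conditional Gaussianity
comes from linearity alone, it would be natural to try the same argument on the
autoregressions of \cite{LPV, ChenV}.

\appendix

\section{Proof for the filtered increments}
\label{app:filter}

\subsection{A Gaussian comparison}
We include a proof of this standard bound for completeness.

\begin{lemma}\label{lem:gauss}
Let $U,V$ be real Gaussian variables with $\mathrm{Var}(U)=s^2>0$, and let $g$ be
measurable with $|g|\le v$. Then
$|\E g(V)-\E g(U)|\le6vs^{-1}\big(\E(V-U)^2\big)^{1/2}$.
\end{lemma}
\begin{proof}
Let $\eta:=(\E(V-U)^2)^{1/2}$. If $\eta>s/2$, the trivial bound $2v$ suffices.
Otherwise, note that the means of $U$ and $V$ differ by at most $\eta$, and so do
their standard deviations. For $Z\sim\cN(0,1)$, differentiating the Gaussian density
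shows that $G(m,\sigma):=\E g(m+\sigma Z)$ satisfies
\[
|\partial_mG|=\frac{|\E[g(m+\sigma Z)Z]|}{\sigma}\le\frac v\sigma,\qquad
|\partial_\sigma G|=\frac{|\E[g(m+\sigma Z)(Z^2-1)]|}{\sigma}\le\frac{2v}\sigma .
\]
Integrate along the segment between the two parameter pairs, where $\sigma\ge s/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:filter}}
Fix a component $j$ of the second factor, and omit $j$ and $N$ from
$f,v,\beta,m_k,T,\Delta$. Put $\delta:=\Delta/v^2=\Delta^{1-2\beta}$, so that
$T\delta\to0$. We may assume $\Delta\le1$, hence $v\le1$ and $\Delta\le\delta\le1$.
Let $y_k,x_k,w_k$ be the $k$-th increments of $Y^{(j)},J^{(j)},W^{(j)}$, and set
\[
a_k:=-\int_{t_k}^{t_{k+1}}(\Q\YY_s)^{(j)}ds,\qquad r_k:=a_k+h_k(\Q\YY_k)^{(j)},
\]
\[
I_k:=\ind\{|x_k|>v/2\},\qquad I_k':=\ind\{v/2<|x_k|\le3v/2\}.
\]
Then $y_k=x_k+w_k+a_k$. Stationarity, \eqref{eq:incr} and Chebyshev's inequality give
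\begin{equation}\label{eq:basic}
\E a_k^2\le Ch_k^2,\qquad \E r_k^2\le Ch_k^3,\qquad \E I_k\le Ch_k/v^2\le C\delta .
\end{equation}
Let $\cF_k$ be generated by $\YY_0$ and $(\WW_s,\JJ_s)_{s\le t_k}$, and let $\cG_k$
be generated by $\cF_k$ and the whole path of $\JJ$. Note that $\cF_k$, $x_k$ and
$w_k$ are independent.

\paragraph{Step 1: decomposition.}
Choose $p$ with $(p-1)(1-2\beta)\ge1$, so that $\delta^{p-1}\le\Delta$. Markov's
inequality, of order $2p$ for $w_k$ and of order $2$ for $a_k$, yields
\[
\sum_k\PP(|w_k+a_k|>v/2)\le C\sum_k\big((h_k/v^2)^p+h_k^2/v^2\big)\le CT\delta\to0 .
\]
Thus, with probability tending to one, $|w_k+a_k|\le v/2$ for all $k$. On this event
the filter keeps $y_k$ if $|x_k|\le v/2$ and discards it if $|x_k|>3v/2$, that is,
$f(y_k)=y_k(1-I_k)+f(y_k)I_k'$. With
\[
\xi_k:=x_k(1-I_k)+f(y_k)I_k'-w_kI_k,
\]
this identity reads
\begin{equation}\label{eq:three}
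f(y_k)+h_k(\Q\YY_k)^{(j)}-w_k-m_k
=\big[\xi_k-\E(\xi_k|\cF_k)\big]+\big[r_k-a_kI_k\big]+\big[\E(\xi_k|\cF_k)-m_k\big].
\end{equation}
It remains to show that $T^{-1/2}\sum_k\YY_k[\,\cdot\,]\pconv0$ for each of the three
brackets. We do so on the whole probability space, with no further use of the event.

\paragraph{Step 2: the martingale term.}
We have $|\xi_k|\le2(|x_k|\wedge v)+|w_k|I_k$, and this bound is independent of
$\cF_k$. By orthogonality of martingale differences and \eqref{eq:basic},
\begin{equation}\label{eq:mart}
\E\Big\|T^{-1/2}\sum_k\YY_k\big[\xi_k-\E(\xi_k|\cF_k)\big]\Big\|^2
\le\frac CT\sum_k\E(x_k^2\wedge v^2)+C\delta .
\end{equation}
We bound the sum in the usual way (cf.\ Section 2.1, \cite{JP}). For $\epsilon>0$,
split $J^{(j)}$ into a linear drift, the compensated jumps of modulus at most
$\epsilon$, and the larger jumps. A larger jump occurs in $(t_k,t_{k+1}]$ with
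probability at most $C_\epsilon h_k$. Hence, with $\nu^{(j)}$ the L\'evy measure of
$J^{(j)}$,
\[
\E(x_k^2\wedge v^2)\le
h_k\Big(C_\epsilon\Delta+\int_{|z|\le\epsilon}z^2\,\nu^{(j)}(dz)+C_\epsilon v^2\Big).
\]
Letting $N\to\infty$ and then $\epsilon\to0$ shows that \eqref{eq:mart} tends to zero.

\paragraph{Step 3: the drift term.}
Let $\alpha_k:=\E(a_k^2|\cG_k)^{1/2}$, so that
$\alpha_k\le Ch_k\|\YY_k\|+\E(r_k^2|\cG_k)^{1/2}$. The independence of $I_k$ and
$\YY_k$, the Cauchy-Schwarz inequality and \eqref{eq:basic} give
\begin{equation}\label{eq:alpha}
\E\big(\|\YY_k\|I_k\alpha_k\big)\le Ch_k\,\E I_k+C(\E I_k)^{1/2}h_k^{3/2}
\le Ch_k^2/v^2 .
\end{equation}
Since $\YY_k$ and $I_k$ are $\cG_k$-measurable and $\E(|a_k|\,|\,\cG_k)\le\alpha_k$,
\begin{equation}\label{eq:second}
\E\big(\|\YY_k\|\,|r_k-a_kI_k|\big)\le Ch_k^{3/2}+Ch_k^2/v^2\le Ch_k\delta^{1/2}.
\end{equation}

\paragraph{Step 4: the conditional mean.}
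By \eqref{eq:phi}, $m_k=\E[x_k(1-I_k)+f(x_k+w_k)I_k']$. Also $\E(w_kI_k)=0$, so
\[
\E(\xi_k|\cF_k)-m_k=\E\big(I_k'\,[f(y_k)-f(x_k+w_k)]\ \big|\ \cF_k\big).
\]
By \eqref{eq:sde}, each of $y_k$ and $x_k+w_k$ is a $\cG_k$-measurable variable plus
the integral of a deterministic function against $\WW$ over $(t_k,t_{k+1}]$. These
integrals are independent of $\cG_k$. Given $\cG_k$, both variables are therefore
Gaussian; the second has variance $\Si_{jj}h_k$ and their difference is $a_k$. Lemma
\ref{lem:gauss} yields
\[
\big|\E\big(f(y_k)-f(x_k+w_k)\ \big|\ \cG_k\big)\big|\le Cvh_k^{-1/2}\alpha_k .
\]
As $I_k'$ is $\cG_k$-measurable and $I_k'\le I_k$, we obtain from \eqref{eq:alpha}
\begin{equation}\label{eq:third}
\E\big(\|\YY_k\|\,|\E(\xi_k|\cF_k)-m_k|\big)\le Cvh_k^{-1/2}\cdot h_k^2/v^2
\le Ch_k\delta^{1/2}.
\end{equation}
Summing \eqref{eq:second} and \eqref{eq:third} over $k$ and dividing by $T^{1/2}$,
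the last two brackets in \eqref{eq:three} contribute at most $C(T\delta)^{1/2}\to0$
in $L^1$. \qed

\section{Proofs for the bias and the central limit theorem}
\label{app:clt}

\subsection{Proof of Lemma \ref{lem:bias}}
\label{app:bias}
Omit $j$, and write $X_1:=\Delta_kJ^{1}$ and $X_2:=\Delta_kJ^{2}$. By
\eqref{eq:centred}, the measures $u\,\PP(X_2\in du)$ and $u\,\PP(-X_2\in du)$ agree on
every interval $(0,\epsilon)$ with $\epsilon\le\epsilon_0$. Hence the law of $X_2$ is
symmetric on $(-\epsilon_0,\epsilon_0)$, as noted in Remark 4.5, \cite{Mai}. Since
$\varphi_k$ is odd, $\E\varphi_k(X_2)=0$ once $3v/2<\epsilon_0$. By independence, the
event $\{X_1=0\}$ then contributes nothing to $m_k$, and
\[
|m_k|\le v\,\PP(X_1\ne0,\ |X_1+X_2|\le3v/2)
\le v\,\PP(0<|X_1|<2v)+v\,\PP(X_1\ne0)\,\PP(|X_2|\ge v/2).
\]
Distinguishing one jump from several gives
$\PP(0<|X_1|<2v)\le h_k\pi((-2v,2v))+Ch_k^2$, and $\PP(X_1\ne0)\le Ch_k$. The L\'evy
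process $J^2$ is square integrable, being an independent summand of $J$, so
$\PP(|X_2|\ge v/2)\le Ch_k/v^2$. The bound follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
The continuous martingale $\MM_t:=\int_0^t\YY_{s-}\otimes d\WW_s$ has
$[\MM]_t=\K_t\otimes\Si$. By (E) and (M),
$T_N^{-1/2}\MM_{T_N}\stconv\cN(0,\Ga\otimes\Si)$. Combining \eqref{eq:incr} with
It\^o's isometry and with the Cauchy-Schwarz inequality respectively,
\[
\E\Big\|\MM_{T_N}-\sum_k\YY_k\otimes\Delta_k\WW\Big\|^2\le CT_N\Delta_N,\qquad
\E\|\K_{T_N}-\Kn\|\le CT_N\Delta_N^{1/2}.
\]
In particular $T_N^{-1}\Kn\pconv\Ga$. Since
$(\Kn\otimes\Id)\bpsi=\sum_k\YY_k\otimes h_k\Q\YY_k$, Lemma \ref{lem:filter} gives,
under Assumptions \ref{as:model} \& \ref{as:grid} alone,
\begin{equation}\label{eq:expansion}
T_N^{1/2}(\widetilde\bpsi_N-\bpsi)=-(T_N\Kn^{-1}\otimes\Id)
\Big(T_N^{-1/2}\MM_{T_N}+T_N^{-1/2}\sum_k\YY_k\otimes\bias_k\Big)+o_P(1).
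\end{equation}
By Lemma \ref{lem:bias}, \eqref{eq:mass} and Assumption \ref{as:grid}, we have
$T_N^{-1/2}\sum_k\|\bias_k\|\to0$, so the second term in the large parentheses tends
to zero in $L^1$. Slutsky's lemma for stable convergence now gives \eqref{eq:clt},
because $(\Ga^{-1}\otimes\Id)(\Ga\otimes\Si)(\Ga^{-1}\otimes\Id)=\Ga^{-1}\otimes\Si$.
Applying $\Hm$ gives the statement for $\bth$. \qed

\section{The conventions on the jump part}
\label{app:conventions}

\subsection{Proof of Proposition \ref{prop:iff}}
\label{app:iff}
Fix $j$ and let $v=v_N^{(j)}$. Lemma \ref{lem:bias} gives $|m_k^{(j)}|\le Cvh_k$, as
$\Delta_N\le v^2$. By \eqref{eq:sde},
$\|\mathrm{Cov}(\YY_t,\YY_s)\|\le Ce^{-c|t-s|}$ for some $c>0$. Therefore
\[
\E\Big\|T_N^{-1/2}\sum_k(\YY_k-\bmu)\,m_k^{(j)}\Big\|^2
\le\frac{Cv^2}{T_N}\int_0^{T_N}\!\!\int_0^{T_N}e^{-c(|t-s|-\Delta_N)}\,ds\,dt
\le Cv^2\to0 .
\]
So \eqref{eq:expansion} becomes
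$T_N^{1/2}(\widetilde\bpsi_N-\bpsi)=\boldsymbol Z_N-(T_N\Kn^{-1}\bmu)\otimes\Bias_N$,
where $\boldsymbol Z_N\stconv\cN(0,\Ga^{-1}\otimes\Si)$. This proves sufficiency.
Conversely, suppose that \eqref{eq:clt} holds and $\bmu\ne0$. The last term is then
tight, and $T_N\Kn^{-1}\bmu\pconv\Ga^{-1}\bmu\ne0$, so $(\Bias_N)$ is bounded. Along a
subsequence with $\Bias_N\to\Bias$, the limit law has mean
$-(\Ga^{-1}\bmu)\otimes\Bias$, which forces $\Bias=0$. \qed

\subsection{Two counterexamples}
In both examples $\Q=\Si=\Id$, and $\LL$ has zero drift relative to
$\ind\{\|\boldsymbol z\|\le1\}$. The grid is uniform with $T_N=N^{1/4}$ and
$\Delta_N=N^{-3/4}$, and every $\beta^{(j)}$ equals $1/20$. The jumps are bounded, so
all moments are finite and Assumptions 1 \& 4--7, \cite{CV}, hold as worded.

\begin{example}[Finite activity]\label{ex:finite}
Let $d=1$ and let $\nu$ put unit masses at $1$ and $2$, so that Assumption 8,
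\cite{CV}, holds. Then $J_t+t$ is compound Poisson and $\bmu=2$. For large $N$,
\eqref{eq:phi} gives $m_k=-h_ke^{-2h_k}$, and so $T_N^{-1}\sum_k\YY_km_k\pconv-2$ by
(E) and \eqref{eq:incr}. By \eqref{eq:expansion},
$\widetilde\bpsi_N-\bpsi\pconv2/\Ga$: the estimator is inconsistent.
\end{example}

\begin{example}[Infinite activity]\label{ex:infinite}
Let $d=2$, and let $\nu$ be the sum of $|u|^{-1}du$ on $\{(u,0):0<|u|\le1\}$ and $du$
on $\{(2,u):0<u<1\}$. With the Euclidean truncation, $\JJ^2$ is symmetric and
$\int_{[-v,v]^2}\|\boldsymbol z\|^2\nu(d\boldsymbol z)=v^2$ for $v\le1$, so Assumption
9, \cite{CV}, holds. Here $\bmu=(2,1/2)^\top$, and $J^{(2)}$ is compound Poisson with
unit rate and uniform jumps on $(0,1)$. Let $v=v_N^{(2)}$ and let $q$ be the density
of $\Delta_kW^{(2)}$. For $u\ge0$,
\[
\E f^{(2)}(u+\Delta_kW^{(2)})=\int_0^vz\,\big(q(z-u)-q(z+u)\big)\,dz\ge0,
\]
so $\varphi_k^{(2)}\ge0$ on $[0,\infty)$. Keeping only the event of a single jump, of
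size at most $v/2$, we get $m_k^{(2)}\ge\Delta_Ne^{-\Delta_N}v^2/8$. Thus
$B_N^{(2)}\ge e^{-\Delta_N}N^{1/20}/8\to\infty$, and \eqref{eq:clt} fails by
Proposition \ref{prop:iff}.
\end{example}

\end{document}
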